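# Sharp lower bounds on the loop series for the permanent of a non-negative matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The permanent $Z$ of a non-negative matrix is the product of its Belief Propagation (BP) estimate, $Z_{BP}$, and a loop series, which is at least one by the Schrijver–Gurvits inequality. We ask how small the series can be when the matrix of BP beliefs, $\beta$, is non-integer. Our main result is that every doubly stochastic matrix is a mixture of permutation matrices whose mixing weights have at least as much *Bethe* entropy as the matrix itself. This determines the largest $Z_{BP}$ compatible with any given list of perfect matching weights. In particular, for non-integer $\beta$ one has $Z\ge 2Z_{ML}+\mathrm e\,(Z_{BP}-Z_{ML})\ge 2Z_{BP}$, where $Z_{ML}$ is the weight of the heaviest matching. Both constants are optimal, and Schrijver's inequality holds with an extra factor of two. We also find the minimum of the loop series over all $\beta$ with a prescribed positive row $b$. It equals $(1-\sum_j b_j^2)/\prod_j(1-b_j)$, so that each factor of the Watanabe–Chertkov upper bound is, by itself, a lower bound.

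## 1. Introduction

The permanent of a non-negative $N\times N$ matrix is the partition function, $Z$, of weighted perfect matchings in a bipartite graph. Its exact evaluation is $\#P$-hard [1], and the polynomial randomized scheme of [2] is costly. Belief Propagation (BP) supplies a fast deterministic estimate, $Z_{BP}$, also called the Bethe permanent [3, 4].

The error of this estimate is described by the Loop Series (LS) of [5]. Watanabe and Chertkov [6] showed that BP for the permanent has a critical temperature, $T_c$, at which a non-integer matrix of beliefs, $\beta$, splits off from the Maximum Likelihood (ML) matching. For such $\beta$ they summed the series:
$$
\frac{Z}{Z_{BP}}=z_{LS}(\beta)\equiv\frac{\mathrm{Perm}(\beta.\!*(1-\beta))}{\prod_{i,j}(1-\beta_i^j)} . \tag{1}
$$
Here $.*$ is the entrywise product. They also proved two bounds for these solutions, which can be written as
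$$
Z\ge 2Z_{ML},\qquad z_{LS}(\beta)\le\prod_j\phi(\beta^j),\qquad \phi(b)\equiv\frac{1-\sum_a b_a^2}{\prod_a(1-b_a)}, \tag{2}
$$
where $Z_{ML}$ is the weight of the ML matching and $\beta^j$ is the $j$-th column of $\beta$.

Schrijver's inequality [7] says that $z_{LS}\ge1$, and Gurvits [8] deduced that $Z\ge Z_{BP}$ for all non-negative matrices. Other proofs use graph lifts [9, 10] or stable polynomials [11]. The *largest* error of BP is now well understood. It is $2^{N/2}$ in general [12], and $2^{2N/g}$ for girth $g$ [13]. Recent deterministic algorithms improve on this worst case [14–17].

We study the *smallest* error. The bound $Z\ge Z_{BP}$ is regarded as tight because the identity matrix attains it. There, however, BP simply returns the only matching. Can BP be exact, or nearly so, above $T_c$? Better bounds are known for special families, such as regular graphs [18], but to our knowledge the constant in Schrijver's general inequality has not been improved.

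**Our results.** (i) In section 3 we solve BP for a family of matrices in which one row determines the whole matching. Any list of matching weights is realized in this family. (ii) Section 5 shows that the family is extremal: among all matrices with the same list of matching weights, it has the largest $Z_{BP}$ (theorem 4). This follows from our main result, theorem 3, on Birkhoff decompositions. We identify all cases of equality in both theorems. (iii) Section 6 gives the largest possible $Z_{BP}$ for given $Z$ and $Z_{ML}$ in closed form. It follows that a non-integer BP solution always misses at least half of the permanent, and that the best constant in Schrijver's inequality is $2$. (iv) Section 7 proves that $z_{LS}(\beta)\ge\phi(b)$ for each row or column $b$ of $\beta$, and that this is attained for every positive $b$. Open questions are listed in section 8.

The proofs do not use Schrijver's inequality. The device of summing second derivatives against a covariance at an extremal point, and comparing the sum with the dimension of a face, appears in [19], where it bounds the Shannon entropy of matchings in general graphs. Our new step is to apply it to the Bethe entropy of the mixing weights, whose curvature we control by eigenvalue interlacing.

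## 2. Background (I): Bethe Entropy, Belief Propagation and Loop Series

Let $P=(P_i^j)$ be a non-negative $N\times N$ matrix with positive permanent. We identify a perfect matching (PM), $\sigma$, with its permutation and with its permutation matrix, and set
$$
P^\sigma=\prod_iP_i^{\sigma(i)},\qquad Z=\sum_\sigma P^\sigma,\qquad Z_{ML}=\max_\sigma P^\sigma .
$$
The PMs are the vertices of the polytope $\mathcal B$ of doubly stochastic matrices. Any other point of $\mathcal B$ is called *non-integer*.

For a finite array $x$ with entries in $[0,1]$, whether a matrix or a vector, define the *Bethe entropy*
$$
S(x)=\sum_a s(x_a),\qquad s(t)=-t\ln t+(1-t)\ln(1-t),
$$
with $0\ln0=0$. One has $s(0)=s(1)=0$, $s(1-t)=-s(t)$, and
$$
s'(t)=-2-\ln\big(t(1-t)\big),\qquad -s''(t)=\frac1t-\frac1{1-t}=\frac{1-2t}{t(1-t)} . \tag{3}
$$
The BP estimate is defined by
$$
\ln Z_{BP}=\max_{\beta\in\mathcal B}\Big(\sum_{i,j}\beta_i^j\ln P_i^j+S(\beta)\Big), \tag{4}
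$$
and a maximizer is called a *BP solution*. Taking $\beta$ to be a PM shows that $Z_{BP}\ge Z_{ML}$.

The function $S$ is concave and non-negative on $\mathcal B$ [4]; this also follows from proposition 1 below, applied to each row. Hence, if $P_i^j=(p_i^j)^{1/T}$, the quantity $T\ln(Z_{BP}/Z_{ML})$ is non-decreasing in the temperature $T$. It vanishes up to a threshold $T_c\in[0,\infty]$, and for $T>T_c$ every BP solution is non-integer.

We take the last expression in (1) as the definition of $z_{LS}(\beta)$ for every $\beta\in\mathcal B$ with no entry equal to one. Each such $\beta$ is a BP solution for $P=\beta.\!*(1-\beta)$. Indeed, by (3), the derivative of the concave objective (4) in each positive entry of $\beta$ equals $-2$, while the sum of the entries is fixed. Substitution gives
$$
Z_{BP}=\prod_{i,j}(1-\beta_i^j),\qquad Z/Z_{BP}=z_{LS}(\beta)\qquad\text{for } P=\beta.\!*(1-\beta). \tag{5}
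$$

## 3. Threshold Behavior of BP for a Single Row

For a non-negative, non-zero vector $w=(w_1,\dots,w_n)$, define $B(w)$ by
$$
\ln B(w)=\max_\nu\Big(\sum_a\nu_a\ln w_a+S(\nu)\Big), \tag{6}
$$
where $\nu$ runs over the simplex of probability vectors. The following example shows that $B(w)$ is itself a BP estimate.

**Example 1.** Let $w$ be positive. Define the $n\times n$ *arrow matrix* by $P_1^j=w_j$ for all $j$, and $P_j^1=P_j^j=1$ for $j\ge2$, with all other entries zero. Its PMs of positive weight are the identity and the transpositions $(1\,j)$, and their weights are $w_1,\dots,w_n$.

A doubly stochastic matrix with this pattern is determined by its first row $\nu$:
$$
\beta_1^j=\nu_j,\qquad \beta_j^1=\nu_j,\quad \beta_j^j=1-\nu_j\quad(j\ge2). \tag{7}
$$
Since $s(t)+s(1-t)=0$, only the first row contributes to $S(\beta)$. Therefore $Z=\sum_aw_a$ and $Z_{BP}=B(w)$.

The choice $\nu=w/Z$ in (6), together with $(1-t)\ln(1-t)\ge-t$, shows that $Z\le \mathrm e\,Z_{BP}$ for these matrices, whatever their size.

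We need a quantitative form of the concavity of $S$. Fix a positive probability vector $\nu$ of length $n\ge2$, and equip
$$
V=\Big\{\eta\in\mathbb R^n:\sum_a\eta_a=0\Big\}\qquad\text{with}\qquad \langle\eta,\eta'\rangle=\sum_a\frac{\eta_a\eta_a'}{\nu_a}. \tag{8}
$$
Quadratic forms on $V$ are identified with self-adjoint operators through this inner product. The trace of a form is the sum of its values on an orthonormal basis.

**Proposition 1.** *(a) For any set $A$ of indices, the form $(\sum_{a\in A}\eta_a)^2$ has trace $\nu(A)(1-\nu(A))$, where $\nu(A)=\sum_{a\in A}\nu_a$.*

*(b) The Hessian of $-S$ at $\nu$, restricted to $V$, is $Q=I-R$, where $R$ is positive definite and $\mathrm{Tr}\,R=1$. Consequently $Q$ is positive semi-definite, it is positive definite for $n\ge3$, and $S$ is concave and non-negative on the simplex.*

**Proof.** The functional $\eta\mapsto\sum_{a\in A}\eta_a$ is represented by the vector of $V$ with components $\nu_a(\mathbf 1_{a\in A}-\nu(A))$. Its squared norm is $\nu(A)(1-\nu(A))$, which proves (a).

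By (3), $R$ is the form $\sum_a\eta_a^2/(1-\nu_a)$. Part (a) gives $\mathrm{Tr}\,R=\sum_a\nu_a=1$. Thus the $n-1$ eigenvalues of $R$ are positive and sum to one, which yields the claims about $Q$. Concavity extends to the closed simplex by continuity, and $S$ vanishes at the vertices. ∎

**Proposition 2.** *Let $w_1$ be the largest entry of $w$, and let $W=\sum_aw_a$.*

*(a) A point $\nu$ which is not a vertex of the simplex maximizes (6) if and only if $w_a=\lambda\nu_a(1-\nu_a)$ for all $a$ and some $\lambda>0$. In this case $B(w)=\lambda\prod_a(1-\nu_a)$.*

*(b) If $W>2w_1$, then $B(w)>w_1$. If $W\le2w_1$, then $B(w)=w_1$, and every maximizer is a vertex unless $w$ has exactly two non-zero entries and these are equal.*

**Proof.** (a) A maximizer vanishes wherever $w$ does. If it is not a vertex, it is positive wherever $w$ is, because $s'(0+)=+\infty$ and $s$ is smooth on $(0,1)$. By (3), the stated equations are the stationarity conditions, and by concavity they are sufficient. Substituting them into (6) gives $B(w)$.

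(b) Let $W>2w_1$, and take $\nu_1=1-\epsilon$ and $\nu_a=\epsilon w_a/(W-w_1)$ for $a\ne1$. Since $s(t)=-t\ln t-t+O(t^2)$, the objective equals
$$
\ln w_1+\epsilon\ln\frac{W-w_1}{w_1}+O(\epsilon^2).
$$
This exceeds $\ln w_1$ for small $\epsilon$.

Next, any maximizer which is not a vertex satisfies
$$
w_1=\lambda\sum_{a\ne1}\nu_a\nu_1\le\lambda\sum_{a\ne1}\nu_a(1-\nu_a)=W-w_1 .
$$
If $W\le 2w_1$, equality must hold, so $\nu$ has exactly two non-zero entries. Then (a) shows that $w$ has exactly two non-zero entries, that they are equal, and that $B(w)=w_1$. If instead all maximizers are vertices, $B(w)=w_1$ is immediate. ∎

## 4. Background (II): Faces of the Birkhoff Polytope

For a non-integer $\beta\in\mathcal B$, let $G_\beta$ be the bipartite graph formed by the edges $(i,j)$ with $0<\beta_i^j<1$ and their endpoints. Suppose that it has $m$ edges, $v$ vertices and $c\ge1$ connected components.

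Let $F(\beta)$ be the face of $\mathcal B$ containing $\beta$ in its relative interior. Its directions are the arrays supported on $G_\beta$ with zero row and column sums. The incidence matrix of $G_\beta$ has rank $v-c$, so the dimension of $F(\beta)$ is $d=m-v+c$. The entries of $\beta$ sum to one at each vertex of $G_\beta$, and therefore
$$
\sum_{(i,j)\in G_\beta}(1-2\beta_i^j)=m-v=d-c . \tag{9}
$$

The face $F(\beta)$ is a Cartesian product of $c$ polytopes of positive dimension, one for each component. A product of polytopes of dimensions $d_1,d_2\ge1$ has at least $(d_1+1)(d_2+1)>d_1+d_2+1$ vertices. Hence $c=1$ whenever $F(\beta)$ is a simplex.

## 5. Bethe Entropy of a Birkhoff Decomposition

In subsection 5.1 we compare the Bethe entropy of a matrix with that of its decompositions into PMs. Subsection 5.2 turns the comparison into a statement about $Z_{BP}$.

### 5.1. The decomposition theorem

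A *decomposition* of $\beta\in\mathcal B$ is a probability vector $\nu$, indexed by PMs, with $\sum_\sigma\nu_\sigma\sigma=\beta$. Let $\hat S(\beta)$ be the maximum of $S(\nu)$ over all decompositions of $\beta$.

By entropy duality, the Schrijver–Gurvits inequality says that some decomposition has *Shannon* entropy at least $S(\beta)$; see e.g. [19]. We show that the negative terms $(1-\nu_\sigma)\ln(1-\nu_\sigma)$ can be added.

**Theorem 3.** *For every doubly stochastic matrix $\beta$,*
$$
\hat S(\beta)\ge S(\beta).
$$
*Equality holds if and only if the smallest face of $\mathcal B$ containing $\beta$ is a simplex.*

**Proof.** Both sides vanish at the vertices of $\mathcal B$. We prove a minimum principle for their difference.

*Step 1: semicontinuity.* By proposition 1, $\hat S$ is concave and non-negative. For $0<\epsilon<1$, the set $(1-\epsilon)\beta+\epsilon\mathcal B$ is a neighborhood of $\beta$ in $\mathcal B$, and on it $\hat S\ge(1-\epsilon)\hat S(\beta)$. Thus $\hat S$ is lower semicontinuous.

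*Step 2: a second-order operator.* Fix a non-integer $\beta$. Let $F=F(\beta)$ have dimension $d\ge1$ and $n$ vertices. Decompositions of points of $F$ involve only these vertices.

Let $\nu$ be an optimal decomposition of $\beta$. It has no entry equal to one. It is also positive on all $n$ vertices. Indeed, $\beta$ has some decomposition with this property, and if $\nu$ had a zero entry, mixing in a small amount of that decomposition would increase $S$, as $s'(0+)=+\infty$.

Take the space $V$ of (8) at this $\nu$. The map $L\eta=\sum_\sigma\eta_\sigma\sigma$ sends $V$ onto the space of directions of $F$. Put $K=\ker L$ and $U=K^\perp$. Then $\dim U=d$, and $K=0$ exactly when $F$ is a simplex. Choose an orthonormal basis $u_1,\dots,u_d$ of $U$. For a function $f$ which is smooth on $F$ near $\beta$, set
$$
\Delta f=\sum_{k=1}^d\frac{\mathrm d^2}{\mathrm dt^2}f(\beta+tLu_k)\Big|_{t=0}.
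$$
If $\beta$ is a local minimum of $f$ on $F$, then $\Delta f\ge0$.

The entry $(L\eta)_i^j$ is the sum of $\eta_\sigma$ over the PMs containing $(i,j)$, and these have total $\nu$-mass $\beta_i^j$. Since $L$ vanishes on $K$, proposition 1(a) gives
$$
\sum_k\big((Lu_k)_i^j\big)^2=\beta_i^j(1-\beta_i^j).
$$
Write $D(\beta)=\sum_{i,j}\beta_i^j(1-\beta_i^j)$. Using (3) and (9), we obtain
$$
\Delta S=-\sum_{(i,j)\in G_\beta}(1-2\beta_i^j)=c-d,\qquad \Delta D=-2D(\beta)<0 . \tag{10}
$$

*Step 3: the curvature of $\hat S$.* We claim that $\hat S$ is smooth on $F$ near $\beta$, and that
$$
\Delta\hat S\le1-d,\qquad\text{with equality if and only if $F$ is a simplex.} \tag{11}
$$
If $K=0$, then $\hat S(\beta+Lu)=S(\nu+u)$ for small $u$, and proposition 1(b) gives $\Delta\hat S=-\mathrm{Tr}\,Q=1-d$.

If $K\ne0$, then $n\ge d+2\ge3$, so $Q$ is positive definite. For small $u\in U$,
$$
\hat S(\beta+Lu)=\max_{\kappa}S(\nu+u+\kappa),
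$$
where $\kappa\in K$ is subject to $\nu+u+\kappa\ge0$. The implicit function theorem provides a smooth stationary point $\kappa(u)$ with $\kappa(0)=0$, and by concavity it is a maximizer. Hence $\hat S$ is smooth, and the Hessian of $-\hat S(\beta+Lu)$ at $u=0$ is the Schur complement
$$
\hat Q=Q_{UU}-Q_{UK}Q_{KK}^{-1}Q_{KU}=\big((Q^{-1})_{UU}\big)^{-1}.
$$

Let $r_1\ge\dots\ge r_{n-1}>0$ be the eigenvalues of $R$. By Cauchy interlacing, the $k$-th largest eigenvalue of the compression $(Q^{-1})_{UU}$ is at most the $k$-th largest eigenvalue of $Q^{-1}$, which is $1/(1-r_k)$. Therefore
$$
-\Delta\hat S=\mathrm{Tr}\,\hat Q\ge\sum_{k=1}^d(1-r_k)>d-1,
$$
because the $r_k$ sum to one and $d<n-1$. This proves (11).

*Step 4: the minimum principle.* By (10) and (11), at every non-integer point,
$$
\Delta(\hat S-S)\le1-c\le0 . \tag{12}
$$
For $\epsilon>0$, the lower semicontinuous function $f=\hat S-S+\epsilon D$ attains its minimum on $\mathcal B$. It cannot do so at a non-integer point, where $\Delta f<0$. The minimum is thus attained at a vertex and equals zero. Letting $\epsilon\to0$ gives $\hat S\ge S$.

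*Step 5: equality.* If $F(\beta)$ is not a simplex, the first inequality in (12) is strict. Then $\beta$ is not a minimum of the non-negative function $\hat S-S$, so $\hat S(\beta)>S(\beta)$.

If $F$ is a simplex, so are all of its faces. By section 4, $c=1$ at each non-integer point of $F$, and so $\Delta(\hat S-S)=0$ there. Also $\hat S$ is continuous on $F$, since the decomposition is unique and affine in $\beta$. Applying step 4 on $F$ to $S-\hat S+\epsilon D$ gives $S\ge\hat S$ on $F$. ∎

**Remark 1.** The inequality used only that the polytope has $0/1$ vertices and that the left side of (9) is at most $d-1$. It therefore also holds for the convex hull of the common bases of two matroids. This hull is the intersection of the two base polytopes, and for each matroid the rank constraints tight at a point $x$ are spanned by those of a chain ending in the ground set [20]. Suppose that $x$ has $m\ge1$ fractional coordinates, with sum $\rho$. Each chain splits them into blocks with positive integer sums, hence into at most $\rho$ blocks. The two systems of block equations share the equation for the total sum. Thus $d\ge m-2\rho+1$, as required.

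### 5.2. From the decomposition to the BP estimate

**Theorem 4.** *Let $w=(P^\sigma)$ be the list of the non-zero PM weights of $P$. Then*
$$
Z_{BP}\le B(w).
$$
*Thus the arrow matrix has the largest BP estimate among all matrices with this list of weights. Equality holds if and only if $Z\le2Z_{ML}$ or the PMs of positive weight are affinely independent.*

**Proof.** The PMs of positive weight are the vertices of the face $F_P$ formed by the matrices that vanish wherever $P$ does. If $\nu$ decomposes $\beta\in F_P$, then $\sum_\sigma\nu_\sigma\ln P^\sigma=\sum_{i,j}\beta_i^j\ln P_i^j$. Hence
$$
\ln B(w)=\max_{\beta\in F_P}\Big(\sum_{i,j}\beta_i^j\ln P_i^j+\hat S(\beta)\Big). \tag{13}
$$
Comparing with (4) and using theorem 3 gives the inequality, with equality if $F_P$ is a simplex. If $Z\le2Z_{ML}$, then $B(w)=Z_{ML}\le Z_{BP}$ by proposition 2(b), so equality holds again.

Conversely, suppose that $Z_{BP}=B(w)$ and $Z>2Z_{ML}$. Let $\beta$ be a BP solution and $\nu$ an optimal decomposition of it. By (13), $\hat S(\beta)=S(\beta)$ and $\nu$ maximizes (6). By proposition 2, $\nu$ is not a vertex, and so it is positive on every vertex of $F_P$. Hence $F(\beta)=F_P$, and theorem 3 shows that this face is a simplex. ∎

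## 6. New Lower Bounds for the Permanent

Both $Z_{BP}$ and $Z_{ML}$ can be computed efficiently. The next theorem gives the best relation of its kind between these two numbers and $Z$.

**Theorem 5.** *Write $Z/Z_{ML}=k+r$, with $k\ge1$ an integer and $0\le r<1$. Then*
$$
\frac{Z_{BP}}{Z_{ML}}\le g(k+r)\equiv k\left(\frac{k^2-k}{k^2-r}\right)^{k-1},
$$
*where $g=1$ for $k=1$. Equality is attained for every value of $k+r$.*

**Proof.** First we check that $B(1,\dots,1,r)=g(k+r)$, where the list has $k$ ones. For $k=1$ this is proposition 2(b). For $k\ge2$, put
$$
x=\frac{k-r}{k^2-r},\qquad y=1-kx=\frac{r(k-1)}{k^2-r}.
$$
Then $y(1-y)=r\,x(1-x)$. Proposition 2(a), with $\nu=(x,\dots,x,y)$ and $\lambda=1/(x(1-x))$, gives $B=k(1-x)^{k-1}=g(k+r)$. In particular $g\ge1$, and example 1 shows that the bound is attained.

Now normalize $Z_{ML}=1$. By theorem 4, it suffices to bound $B(w)$ over $w\in[0,1]^n$ with $\sum_aw_a=k+r$. The function $\mathrm e^{S(\nu)}\prod_aw_a^{\nu_a}$, with $0^0=1$, is upper semicontinuous in $(w,\nu)$, so it has a maximizing pair. If $\nu$ is a vertex, the maximum is at most $1\le g(k+r)$.

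Otherwise, $0<\nu_a<1$ wherever $w_a>0$, by proposition 2(a). Suppose that two entries $w_a,w_{a'}$ lie in $(0,1)$. Stationarity under transfer of weight between them gives $w_a/\nu_a=w_{a'}/\nu_{a'}\equiv t$. Move mass $\epsilon$ from $\nu_{a'}$ to $\nu_a$, and weight $t\epsilon$ from $w_{a'}$ to $w_a$. In the objective
$$
\sum_l\nu_l\ln\frac{w_l}{\nu_l}+\sum_l(1-\nu_l)\ln(1-\nu_l),
$$
the first sum does not change and the second is strictly convex in $\epsilon$. This contradicts maximality. Hence at most one entry of $w$ lies in $(0,1)$, and up to order and zeros $w=(1,\dots,1,r)$. ∎

In particular, a $0/1$ matrix with permanent $k\ge2$ has $Z_{BP}\le(k-1)^{k-1}/k^{k-2}$. For the $3\times3$ all-ones matrix this reads $Z_{BP}\le 3125/1296\approx2.41$. The true value is $64/27\approx2.37$, while the Schrijver–Gurvits inequality gives $Z_{BP}\le6$.

The following linear form contains both $Z\ge Z_{BP}$ and the first bound in (2).

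**Corollary 6.** *If $P$ has a non-integer BP solution, and in particular if $T>T_c$, then*
$$
Z\ \ge\ 2Z_{ML}+\mathrm e\,(Z_{BP}-Z_{ML})\ \ge\ 2Z_{BP}. \tag{14}
$$
*Neither $2$ nor $\mathrm e$ can be increased. Moreover, $Z=2Z_{BP}$ if and only if exactly two PMs have positive weight.*

**Proof.** Suppose first that $Z\le2Z_{ML}$. Then $Z_{BP}=B(w)=Z_{ML}$. By (13), an optimal decomposition of the non-integer solution maximizes (6), and it is not a vertex. By proposition 2(b), exactly two PMs have positive weight, and their weights are equal. All three members of (14) then coincide.

Now let $Z>2Z_{ML}$. By theorem 5, the first inequality follows from
$$
g(t)\le1+(t-2)/\mathrm e\qquad(t\ge2).
$$
The function $g$ is continuous, and it is convex on each interval $[k,k+1]$. It is therefore enough to check integers $t=k$. With $x=1/k$, the claim becomes
$$
1+\frac{1-x}{x}\ln(1-x)=\sum_{l\ge1}\frac{x^l}{l(l+1)}\ \le\ \ln\big(1+(\mathrm e-2)x\big).
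$$
The left side is convex, the right side is concave, and they agree at $x=0$ and $x=1/2$. This proves the claim.

The second inequality in (14) follows from $Z_{BP}\ge Z_{ML}$. If $Z=2Z_{BP}$, then (14) forces $Z_{BP}=Z_{ML}$, and we are in the first case. A matrix with exactly two PMs of positive weight is also in the first case, and it shows that $2$ is optimal. Finally, $g(k)/k\to1/\mathrm e$, so $\mathrm e$ is optimal. ∎

Thus the smallest possible value of $Z/Z_{BP}$ for a non-integer solution is $2$, and it tends to $\mathrm e$ as $Z_{ML}/Z_{BP}\to0$.

**Corollary 7 (Sharp form of Schrijver's inequality).** *Every doubly stochastic matrix satisfies*
$$
\mathrm{Perm}(\beta.\!*(1-\beta))\ge2\prod_{i,j}(1-\beta_i^j).
$$
*Equality holds if and only if some entry equals one or the support of $\beta$ is a single cycle of length $2N$.*

**Proof.** If some entry equals one, both sides vanish. Otherwise apply corollary 6 to (5). The support of $\beta$ is a union of PMs, and all its degrees are at least two. It therefore contains exactly two PMs if and only if it is a single cycle. ∎

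## 7. Minimum of the Loop Series with a Prescribed Row

We now show that a single row of beliefs already forces a definite error.

**Theorem 8.** *Let $\beta$ be doubly stochastic with no entry equal to one, and let $b$ be any of its rows or columns. Then*
$$
z_{LS}(\beta)\ge\phi(b)=\frac{1-\sum_jb_j^2}{\prod_j(1-b_j)} .
$$
*For every positive probability vector $b$ of length $N\ge2$, equality is attained by a matrix with first row $b$.*

Together with (2), this gives
$$
\max_j\phi(\beta^j)\ \le\ z_{LS}(\beta)\ \le\ \prod_j\phi(\beta^j).
$$
When all non-zero entries of $\beta$ are equal, the lower bound also follows from [18, Corollary 2.7], which is at least as strong in that case. For general $\beta$ we combine theorem 3 with a scalar estimate.

**Proposition 9.** *Let $\nu_1\ge\dots\ge\nu_l>0$ have sum $q<1$, and let $y_1,\dots,y_l\in(0,1]$ have sum $Y$. Put*
$$
\Gamma=\sum_{a=1}^l\big(\nu_a\ln y_a+s(\nu_a)\big)-s(q).
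$$
*Then*
$$
Y\ge \mathrm e^{\Gamma/q}\qquad\text{and}\qquad q(Y-1)\ge1-\mathrm e^{-\Gamma/(1-q)} . \tag{15}
$$

**Proof.** The function $h(t)=-(1-t)\ln(1-t)$ is concave with $h(0)=0$. Hence it is subadditive, and $h(t)/t$ is decreasing. Setting $x_a=qy_a\le q$, we have
$$
\Gamma=\sum_{a=1}^l\nu_a\ln\frac{x_a}{\nu_a}+h(q)-\sum_{a=1}^lh(\nu_a).
$$
We use the log-sum inequality, $\sum\nu_a\ln(x_a/\nu_a)\le(\sum\nu_a)\ln(\sum x_a/\sum\nu_a)$. With subadditivity it gives $\Gamma\le q\ln Y$, which is the first claim.

For the second claim put $\nu_0=1-q$ and $x_0=1-q(Y-1)$. There is nothing to prove if $x_0\le0$. Otherwise the claim is $\Gamma+\nu_0\ln x_0\le0$, that is,
$$
\sum_{a=0}^l\nu_a\ln\frac{x_a}{\nu_a}\le\sum_{a=1}^lh(\nu_a). \tag{16}
$$
Note that $\sum_{a=0}^l\nu_a=1$ and $\sum_{a=0}^lx_a=1+q$.

Suppose that $\nu_1\le q/(1+q)$. The left side of (16) is at most $\ln(1+q)$. At $t=q/(1+q)$ one has $h(t)/t=\ln(1+q)/q$, so the right side is at least $\ln(1+q)$.

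Suppose instead that $\nu_1>q/(1+q)$. The log-sum inequality over $a\ne1$ bounds the left side of (16) by
$$
\nu_1\ln\frac{x_1}{\nu_1}+(1-\nu_1)\ln\frac{1+q-x_1}{1-\nu_1}.
$$
This increases in $x_1$ up to $\nu_1(1+q)$, which exceeds $q$. Since $x_1\le q$, it is at most $\nu_1\ln(q/\nu_1)+h(\nu_1)$. Finally,
$$
\nu_1\ln\frac q{\nu_1}\le\sum_{a\ge2}\nu_1\ln\Big(1+\frac{\nu_a}{\nu_1}\Big)\le\sum_{a\ge2}(1-\nu_a)\ln\Big(1+\frac{\nu_a}{1-\nu_a}\Big)=\sum_{a\ge2}h(\nu_a),
$$
because $t\ln(1+\nu_a/t)$ increases with $t$ and $\nu_1\le1-\nu_a$. This proves (16). ∎

**Proof of theorem 8.** By symmetry we may take $b$ to be the first row. Let $\nu$ be a decomposition of $\beta$ with $S(\nu)\ge S(\beta)$. Below, $\sigma$ runs over the PMs with $\nu_\sigma>0$. Define
$$
y_\sigma=\prod_{i\ge2}\frac{\beta_i^{\sigma(i)}\big(1-\beta_i^{\sigma(i)}\big)}{\prod_j(1-\beta_i^j)} .
$$
Since $\prod_{j\ne l}(1-\beta_i^j)\ge1-\sum_{j\ne l}\beta_i^j=\beta_i^l$, we have $0<y_\sigma\le1$. Since $\nu$ has marginals $\beta$,
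$$
\sum_\sigma\nu_\sigma\ln y_\sigma=-\sum_{i\ge2}\sum_js(\beta_i^j)=S(b)-S(\beta).
$$

For each $j$ with $b_j>0$, the PMs with $\sigma(1)=j$ have total mass $b_j$. Let $Y_j$ and $\Gamma_j$ be the quantities of proposition 9 for this group, with $q=b_j$. Then
$$
\sum_j\Gamma_j=S(\nu)-S(\beta)\ge0 . \tag{17}
$$
Expanding the permanent in (1) along the first row gives
$$
z_{LS}(\beta)\ge\frac{\sum_jb_j(1-b_j)Y_j}{\prod_j(1-b_j)} .
$$
As $\sum_jb_j(1-b_j)=1-\sum_jb_j^2$, it remains to prove that
$$
\sum_jb_j(1-b_j)(Y_j-1)\ge0. \tag{18}
$$

Let $J_-$ and $J_+$ be the sets of indices with $\Gamma_j<0$ and $\Gamma_j\ge0$, respectively. If $J_-$ is empty, then every $Y_j\ge1$ by (15), and we are done. Otherwise put
$$
\mu=\sum_{j\in J_-}b_j,\qquad \psi_\mu(t)=\mu\,(1-\mathrm e^{-t/\mu})=\int_0^t\mathrm e^{-x/\mu}\,\mathrm dx .
$$
For $t\ge0$, this function is increasing and subadditive in $t$, and non-decreasing in $\mu$. The first bound in (15) and Jensen's inequality give
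$$
\sum_{j\in J_-}b_j(1-b_j)(1-Y_j)\le\sum_{j\in J_-}b_j\big(1-\mathrm e^{\Gamma_j/b_j}\big)\le\psi_\mu\Big(-\sum_{j\in J_-}\Gamma_j\Big).
$$
For $j\in J_+$ we have $\mu\le1-b_j$. Hence, by (17) and the second bound in (15),
$$
\psi_\mu\Big(-\sum_{j\in J_-}\Gamma_j\Big)\le\psi_\mu\Big(\sum_{j\in J_+}\Gamma_j\Big)\le\sum_{j\in J_+}\psi_{1-b_j}(\Gamma_j)\le\sum_{j\in J_+}b_j(1-b_j)(Y_j-1).
$$
The last two displays prove (18).

For the matrix (7) with $\nu=b$, each edge of the first row lies in exactly one PM of the support, and this PM has $y_\sigma=1$. Hence $z_{LS}=\phi(b)$. ∎

**Remark 2.** Corollary 7 and example 1, applied to the matrix (7), show that $2\le\phi(b)\le\mathrm e$. All our bounds thus improve $Z\ge Z_{BP}$ by a factor of at most $\mathrm e$, and they do not change the exponential order of the worst-case error of BP. The arrow matrices show that nothing more can be deduced from the list of matching weights, or from one row of beliefs.

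## 8. Path Forward

Several questions remain open. (1) What is the minimum of the LS when two or more rows of $\beta$ are prescribed? (2) Does $z_{LS}(\beta)\ge\phi(\nu)$ hold for every decomposition $\nu$ of $\beta$? (3) Does theorem 4 hold for the degree-$M$ Bethe permanents of [4], which are defined by finite graph covers? (4) Can one sample in polynomial time from a decomposition with $S(\nu)\ge S(\beta)$?
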